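# On the Best Achievable Optimality Gap of Warm-Started Hyperparameter Optimization: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider hyperparameter optimization (HPO) for a target task, warm-started from $T$ solved source tasks. The best known bounds on the optimality gap need either one source that resembles the target at every hyperparameter, or source weights tuned to the unknown target. In this paper, we determine what is possible with neither. Suppose that every $r$ hyperparameters are matched by some common source. We show that the guarantee of a $k$-shot portfolio transfers to the target above a sharp threshold $r\sim\min\{k,\sqrt T\}$, and that the same quantity is the optimal factor for competing with the best fixed source weights. A non-adaptive pruned search space attains both, and no few-shot scheme that learns its surrogate weights can improve either. For every $r\ge2$, we also show that the worst-case number of shots equals, up to constants, the largest size of an $(r-1)$-cover-free family on $T$ points.

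## 1 Introduction

Each evaluation of a hyperparameter (HP) costs a training run, so it is natural to reuse what was learned on earlier tasks. Two kinds of warm-starting are common. *Pruning* uses the source tasks to select a small set of HPs, which are then tried on the target. *Transfer surrogates* guide the search with a weighted combination of the source loss models, whose weights may be updated as target evaluations arrive.

Ram (2022) compared the two through the domain gap $d_t(\theta)$ between the target and source $t$ at the HP $\theta$. His bound for pruning scales with $\min_t\max_\theta d_t(\theta)$. His bound for surrogates scales with $\max_\theta\sum_t\alpha_t(\theta)d_t(\theta)$. Ideal weights turn the latter into $\max_\theta\min_t d_t(\theta)$, which he proposed as the best achievable universal bound. The comparison favours surrogates but, as he notes, it depends on the bounds being tight.

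**Motivation and contributions.** Ideal weights depend on the target, about which a few evaluations reveal little. We wish to know which guarantees an algorithm can attain, and whether surrogates keep their advantage once the weights must be learned. We make the following contributions:

- We introduce domain gaps $\Delta_1\le\Delta_2\le\dots\le\Delta_T$ that run from the max–min gap to the min–max gap. We locate the sharp threshold in this hierarchy at which few-shot guarantees become possible.
- We show that $\sqrt{2T}$ extra HPs, chosen without seeing the target, upgrade the min–max guarantee of *any* scheme to one in terms of $\Delta_r$ with $r\approx\sqrt{2T}$. A reweighted construction reaches the optimal $r\approx\sqrt T$.
- We determine the price of not knowing the best fixed weights, including its leading constant.
- We characterize the number of shots needed for every $\Delta_r$, and show that pruning is optimal up to constants at each $r\ge2$.

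**Outline.** We review earlier work in §2. In §3 we define the hierarchy and state the two main theorems. We construct the pruned spaces in §4 and give the matching lower bounds in §5. Limitations are in §6, conclusions in §7, and proofs in the appendices.

## 2 Related Work

Pruned spaces and portfolios (Wistuba et al., 2015; Perrone et al., 2019; Feurer et al., 2022) and weighted surrogates (Wistuba et al., 2018; Feurer et al., 2018) have mostly been compared empirically. We adopt the framework of Ram (2022), which provides upper bounds on the gap. Hennig et al. (2026) quantify the benefit of informative priors in multi-fidelity HPO. Closer to us, Wegel et al. (2026) assume that the target loss is nearly monotone in the source losses, which holds when $\Delta_2$ is small. They prune to a cover of the Pareto front, which can be exponentially large in $T$, and count target samples rather than evaluations. Query complexity over a general function class is studied by Amin et al. (2011) and Hanneke and Wang (2024).

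One can also treat the sources as features of a misspecified linear model (Du et al., 2020; Lattimore et al., 2020). With $O(T\log\log T)$ evaluations, this competes with the best fixed weights up to a factor $O(\sqrt T)$, which also multiplies the surrogate error. It gives no bound that vanishes with $\Delta_r$. The accompanying lower bounds rely on cancellation among features, so they do not apply to averages of domain gaps. Our bounds have the sharp constant, cover $k\ll T$, and leave the surrogate error unamplified.

Our tools come from cover-free families (Kautz and Singleton, 1964; Erdős et al., 1985). The hard instances use the polynomial codes of Kautz and Singleton. Deleting large sets first is a standard device in this area (Ruszinkó, 1994; Füredi, 1996), and a related square-root bound holds for witness sets (Kushilevitz et al., 1996). Huang and Liu (2026) and Hu and Zhang (2026) recently settled when a cover-free family can have more members than points, and we use a covering inequality of the latter. Their theorems concern unordered families. Real-valued losses force us to cover each set using only sets that precede it in a given order, and few-shot HPO requires doing so with a very short list.

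## 3 Preliminaries

We write $[T]=\{1,\dots,T\}$ and denote the HP space by $\Theta$.

**HPO tasks.** A task is a data distribution $D$. Let $P_\theta(D)$ be the joint law of a test label and the prediction of the model trained with HP $\theta$. The loss $L(\theta,D)$ is the mean of a $\beta$-Lipschitz function under $P_\theta(D)$. For sources $D_1,\dots,D_T$ and a target $D$, set
$$d_t(\theta):=\beta\, W_1\big(P_\theta(D),P_\theta(D_t)\big),$$
where $W_1$ is the 1-Wasserstein distance. Then $|L(\theta,D)-L(\theta,D_t)|\le d_t(\theta)$ (Ram, 2022, Lemma 3.1). We abbreviate $L(\theta):=L(\theta,D)$.

*Assumption* 3.1. The space $\Theta$ is compact, the $d_t$ are bounded, and $L$ has a minimizer $\theta^\star$. Each source has a continuous surrogate $s_t$ with $|s_t(\theta)-L(\theta,D_t)|\le\epsilon$ for all $\theta$.

Our upper bounds use the domain gaps only through
$$|L(\theta)-s_t(\theta)|\le d_t(\theta)+\epsilon. \tag{1}$$
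They depend on neither the dimension of $\Theta$ nor a Lipschitz constant in $\theta$.

**Few-shot schemes.** A *$k$-shot scheme* knows the sources and evaluates at most $k$ HPs on the target, possibly adaptively and at random. It returns one of them, $\hat\theta$, and its optimality gap is $L(\hat\theta)-L(\theta^\star)$. An evaluation may reveal all of $P_\theta(D)$. A scheme *with $b$ bits of meta-features* also sees an arbitrary function of the tasks that takes at most $2^b$ values.

A *pruned space* is a finite set $\Phi\subseteq\Theta$ computed from the surrogates alone. Its gap on the target and its worst gap on the sources are
$$G(\Phi):=\min_{\theta\in\Phi}L(\theta)-L(\theta^\star),\qquad g(\Phi):=\max_{t\in[T]}\Big(\min_{\theta\in\Phi}s_t(\theta)-\min_{\theta\in\Theta}s_t(\theta)\Big).$$
Let $g_k:=\min_{|\Phi|\le k}g(\Phi)$. The source optima show that $g_T=0$.

**A hierarchy of domain gaps.** The *domain gap of order $r$* is
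$$\Delta_r:=\sup_{\theta_1,\dots,\theta_r\in\Theta}\ \min_{t\in[T]}\ \max_{i\in[r]}\ d_t(\theta_i). \tag{2}$$
Any $r$ HPs are thus matched to within $\Delta_r$ by one source, which may depend on those HPs. For probability vectors $\alpha$ on $[T]$, we also define
$$\Delta(\alpha):=\sup_\theta\sum_t\alpha_t d_t(\theta),\qquad \Delta_{\rm mix}:=\inf_\alpha\Delta(\alpha),\qquad \Delta_\infty:=\min_t\sup_\theta d_t(\theta).$$

**Lemma 3.1.** *We have $\Delta_1\le\Delta_2\le\dots\le\Delta_T=\Delta_\infty$ and $\Delta_1\le\Delta_{\rm mix}\le\Delta_\infty$.*

For exact surrogates, Ram (2022) obtains gap $2\Delta_\infty$ from the source optima and $2\Delta(\alpha)$ from given weights $\alpha$. His proposed benchmark is $\Delta_1$.

*Remark.* The intermediate gaps can be far smaller than $\Delta_\infty$. If at every HP all but $m$ sources have $d_t(\theta)=0$, then $\Delta_r=0$ for $r<T/m$. This holds even if every source is badly wrong at its own optimum.

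**Best possible results.** Our first main theorem concerns the few-shot regime. For $\eta\in(0,1]$, let $C_\eta:=(2/\eta)(8/\eta^2)^{1/\eta}$.

**Theorem 3.1.** *Let $T\ge5$ and $k\ge2$.*

*(a) Let $r=\min\{k+1,\lceil(1+\eta)\sqrt T\rceil\}$. For any sources, there is a pruned space $\bar\Theta$ of at most $k+C_\eta\min\{k,\sqrt T\}$ HPs such that, for every target,*
$$G(\bar\Theta)\le g_k+2\epsilon+\min\big\{2\Delta_r,\ (r+2\sqrt r)\,\Delta_{\rm mix}\big\}. \tag{3}$$

*(b) Let $q$ be the largest prime with $q^2<T$, and let $n=\min\{k,q\}$. There are sources with $g_k=\epsilon=0$ for which the following holds. For every $k'$-shot scheme with $b$ bits of meta-features, there is a target with $\Delta_n=0$ and $\Delta_{\rm mix}\le1/n$ on which the scheme has gap $1$ with probability at least $1-2^bk'/q^2$. All losses lie in $[0,1]$.*

Since $q\sim\sqrt T$, the two parts meet. Let $k\to\infty$ with $k=o(T)$. Then $O_\eta(k)$ non-adaptive shots bring both the order and the factor on $\Delta_{\rm mix}$ down to $(1+\eta+o(1))\min\{k,\sqrt T\}$. No scheme with $o(T)$ shots brings either down to $(1-\eta)\min\{k,\sqrt T\}$. Below the threshold, no finite multiple of $\Delta_r$ is a valid bound.

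The second theorem covers all budgets. A family of sets is *$w$-cover-free* if no member lies in the union of at most $w$ others. Let $N(T,w)$ be the largest size of such a family of subsets of $[T]$.

**Theorem 3.2.** *Let $T,r\ge2$ and $\delta\in(0,1/2]$, with losses in $[0,1]$ and $\epsilon=0$. Let $k^\star$ be the least $k$ such that, for any $T$ sources, some $k$-shot scheme has expected gap at most $2\Delta_r+\delta$ on every target. Then*
$$\tfrac14\,N(T,r-1)\ \le\ k^\star\ \le\ \lceil2/\delta\rceil^2\,N(T,r-1). \tag{4}$$
*A random pruned space attains the upper bound. The lower bound persists if $2\Delta_r$ is replaced by any multiple of $\Delta_r$.*

Known bounds on $N$ (Sperner's theorem; D'yachkov and Rykov, 1982; Erdős et al., 1985; Füredi, 1996; Hu and Zhang, 2026), together with Corollary 5.1 below, give the following for fixed $\delta$.

| Order | Shots needed |
|---|---|
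| $r=1$ (max–min) | no bound in terms of $T$ |
| $r=2$ | $\Theta(2^T/\sqrt T)$ |
| $3\le r\le\sqrt T$ | between $e^{\Omega(T/r^2)}$ and $e^{O(T\log r/r^2)}$ |
| $r>\sqrt T$ (including min–max) | $\Theta(T)$ |

With Corollary 5.2, this shows that polynomially many shots suffice exactly when $r=\Omega(\sqrt T)$.

## 4 Pruned Search Spaces

The proofs for this section are in Appendix B. A small pruned space needs no modification to enjoy a bound of low order.

**Proposition 4.1.** *If $1\le|\Phi|\le k$, then $G(\Phi)\le g(\Phi)+2\epsilon+\min\{2\Delta_{k+1},(k+1)\Delta_{\rm mix}\}$.*

The order grows with $k$. We stop this growth at $\sqrt T$ by adding HPs that suit several sources at once. For nonempty $Z\subseteq[T]$, let
$$v(Z):=\min_{\theta\in\Theta}\max_{t\in Z}s_t(\theta),$$
and let $\phi_Z$ be a minimizer. Note that $v$ is monotone under inclusion.

**Definition 4.1.** A family $\mathcal H$ of nonempty subsets of $[T]$ is an *ordered cover of width $w$* if every nonempty $Z\subseteq[T]$ lies in a union of at most $w$ sets, each of which is a singleton or a member $H\in\mathcal H$ with $v(H)\le v(Z)$. We write $\bar\Theta_{\mathcal H}:=\{\phi_H:H\in\mathcal H\}$.

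**Theorem 4.1.** *Let $\mathcal H$ be an ordered cover of width $r-1$. For every target:*

*(i) either $G(\bar\Theta_{\mathcal H})\le2\epsilon+2\Delta_r$, or $\Delta_r=\Delta_\infty$;*

*(ii) for every nonempty pruned space $\Phi$,*
$$G(\Phi\cup\bar\Theta_{\mathcal H})\le g(\Phi)+2\epsilon+\min\big\{2\Delta_r,\ (r+2\sqrt r)\Delta_{\rm mix}\big\}.$$

Part (i) applies to arbitrary schemes. If a scheme has gap at most $F(\Delta_\infty)$ for some function $F$, then also trying $\bar\Theta_{\mathcal H}$ gives gap at most $\max\{F(\Delta_r),2\epsilon+2\Delta_r\}$. No domain gap has to be known or estimated.

We build ordered covers greedily. We keep a set $U$ of *active* sources, initially $[T]$, and a rule declaring some nonempty subsets of $U$ *eligible*. Each step adds to $\mathcal H$ an eligible set $H$ with the least $v(H)$, and we stop when none is eligible. Our rules are closed under supersets within $U$. A step is therefore one minimization of the quantile surrogate
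$$s(\theta):=\min\big\{y:\ \{t\in U:s_t(\theta)\le y\}\text{ is eligible}\big\},$$
and involves no model training.

**Quantile peeling.** Let $w=\lfloor\sqrt{2T}\rfloor$. At step $j=1,2,\dots$, a set is eligible if it has at least $w+2-j$ elements. The chosen set is removed from $U$.

**Corollary 4.1.** *Quantile peeling returns at most $\lfloor\sqrt{2T}\rfloor$ HPs, for which Theorem 4.1 holds with $r=\lfloor\sqrt{2T}\rfloor+1$.*

With $T=1000$ sources, 44 extra HPs replace $\Delta_{1000}$ by $\Delta_{45}$.

**Reweighted quantiles.** To remove the factor $\sqrt2$, we let sources be reused with decreasing weight. Let $M=2\sqrt T/\eta$, and start with counters $\nu_t=1$ and $i=0$. A set $H\subseteq U$ is eligible if
$$|H|\ge M\qquad\text{or}\qquad\sum_{t\in H}\frac1{\nu_t}\ge\frac{(1+\eta)T}{M+i}. \tag{5}$$
If the chosen set has $|H|\ge M$, we remove it from $U$. Otherwise we add one to $i$ and to each $\nu_t$ with $t\in H$.

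**Theorem 4.2.** *This procedure stops within $C_\eta\sqrt T$ steps and returns an ordered cover of width $\lceil(1+\eta)\sqrt T\rceil-1$.*

Hence the source optima and $o(T)$ further HPs compete with all fixed weights at once, up to a factor $(1+o(1))\sqrt T$.

**Equal blocks.** When many sources are relevant, the term $g_k$ can be dropped. Declare a set eligible if it has at least $\lceil T/k\rceil$ elements, and remove each chosen set from $U$.

**Proposition 4.2.** *This procedure returns at most $k$ HPs. For every target and every $\alpha$ with $\max_t\alpha_t\le k/(4T)$, their gap is at most $2\epsilon+(2k+4)\Delta(\alpha)$.*

A constant number of shots thus competes, up to a constant factor, with uniform weights on any unknown constant fraction of the sources. This resembles list-decodable learning (Charikar et al., 2017).

**Random covers.** For orders below $\sqrt T$, we sample the sets at random.

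**Proposition 4.3.** *Let $L$ and the $s_t$ take values in $[0,1]$, and let $r\ge2$ and $m\ge1$ be integers. There is a random pruned space of at most $m^2N(T,r-1)$ HPs whose expected gap is at most $2\epsilon+2\Delta_r+2/m$ on every target.*

*Remark.* If target evaluations are only accurate to within $\xi$, returning the apparently best HP adds at most $2\xi$ to the gap of any pruned space.

## 5 Surrogate Functions

We now show that learning surrogate weights cannot improve these guarantees. The results hold for every scheme, so they include weights that vary with the HP, weights fitted to target evaluations, and pretrained optimizers. The proofs are in Appendix C.

**Theorem 5.1.** *Let $Z_1,\dots,Z_J$ be nonempty subsets of $[T-1]$, and let $1\le N\le J$. There are $T$ sources with exact surrogates and $N$ targets on $\Theta=[0,1]^h$, $h=\lceil\log_2(J+1)\rceil$, all with $2$-Lipschitz losses in $[0,1]$, such that:*

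*(i) on a uniformly random target, every $k$-shot scheme with $b$ bits of meta-features has gap $1$ with probability at least $1-2^bk/N$;*

*(ii) target $i$ has $\Delta_r=0$ if $Z_i$ is not in the union of at most $r-1$ sets $Z_j$ with $j\ne i$;*

*(iii) target $i$ has $\Delta_{\rm mix}\le p/|Z_i|$ if $|Z_i\cap Z_j|\le p$ for all $j\ne i$, where $p\ge0$;*

*(iv) $g_n=0$ if some $n$ of the sets cover $\bigcup_jZ_j$.*

Taking $T=2$ and $Z_1=\dots=Z_N=\{1\}$ rules out the max–min benchmark as a universal bound.

**Corollary 5.1.** *For all $k$ and $b$, there are two sources such that every $k$-shot scheme with $b$ bits of meta-features has expected gap at least $3/4$ on some target with $\Delta_1=0$.*

Graphs of polynomials give the threshold.

**Corollary 5.2.** *Let $q$ be a prime with $q^2<T$, and let $1\le p<n\le q$. There are sources with $g_n=\epsilon=0$ for which the following holds. Every $k$-shot scheme with $b$ bits of meta-features has gap $1$ with probability at least $1-2^bk/q^{p+1}$ on some target with*
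$$\Delta_{\lceil n/p\rceil}=0\qquad\text{and}\qquad\Delta_{\rm mix}\le p/n.$$

The case $p=1$ is Theorem 3.1(b). Larger $p$ shows that polynomially many shots and $O(\log T)$ bits of meta-features improve on $\sqrt T$ by at most a constant factor. In these instances the right weights would reveal the optimum in one shot, so the entire difficulty lies in finding the weights.

The barrier does not require an adversarially chosen target.

**Corollary 5.3.** *Fix an integer $p\ge1$. For all large $T$, there is a distribution over tasks with the following property. Draw the sources and the target independently from it, and run any $k$-shot scheme with $b$ bits of meta-features, where $2^bk\le T^{p/2}$. The scheme may know the distribution. With probability at least $2/5$, its gap is $1$ although $\Delta_r=0$ for all $r\le\sqrt T/(6p)$ and $\Delta_{\rm mix}\le6p/\sqrt T$.*

## 6 Limitations and Broader Impact Statement

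**Limitations.** Our optimality statements are worst case over the sources, and concern bounds in terms of $\Delta_r$ or $\Delta_{\rm mix}$. For particular sources, adaptivity can save many evaluations (Amin et al., 2011; Hanneke and Wang, 2024). The hard instances are synthetic, and assume that the target is accessed only through evaluations and finitely many bits of meta-features. We do not address the cost of minimizing a surrogate or of finding a set that attains $g_k$, although Theorem 4.1 accepts any $\Phi$. The constant $C_\eta$ grows quickly as $\eta\to0$, so quantile peeling is the more practical construction. Finally, the factor $\log r$ in our table reflects an open problem on cover-free families. By (4), determining the exponent for HPO is equivalent to that problem.

**Broader impact.** This work is theoretical. We foresee no societal effects beyond those of cheaper model tuning.

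## 7 Conclusion and Future Work

We determined how much the similarity assumption behind warm-started HPO can be weakened. A source need not match the target everywhere. Agreement on about $\min\{k,\sqrt T\}$ HPs at a time is sufficient, and in general necessary. The same quantity is the price of unknown source weights, and pruning attains both limits. It remains to measure $\Delta_r$ on HPO benchmarks, to identify structure in the sources that lowers the threshold, and to treat multi-fidelity evaluations.

## References

- Amin, K., Kearns, M., and Syed, U. (2011). Bandits, query learning, and the haystack dimension. *COLT*.
- Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42.
- Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
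- D'yachkov, A. G. and Rykov, V. V. (1982). Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18.
- Erdős, P., Frankl, P., and Füredi, Z. (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 51.
- Feurer, M., Eggensperger, K., Falkner, S., Lindauer, M., and Hutter, F. (2022). Auto-sklearn 2.0: Hands-free AutoML via meta-learning. *JMLR*, 23.
- Feurer, M., Letham, B., and Bakshy, E. (2018). Scalable meta-learning for Bayesian optimization using ranking-weighted Gaussian process ensembles. *ICML AutoML Workshop*.
- Füredi, Z. (1996). On $r$-cover-free families. *J. Combin. Theory A*, 73.
- Hanneke, S. and Wang, K. (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
- Hennig, L., Brandt, J., Fehring, L., Hammer, B., Lindauer, M., and Wever, M. (2026). Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866.
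- Hu, Y. and Zhang, L. (2026). A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442.
- Huang, X. and Liu, H. (2026). The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021.
- Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10.
- Kushilevitz, E., Linial, N., Rabinovich, Y., and Saks, M. (1996). Witness sets for families of binary vectors. *J. Combin. Theory A*, 73.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Perrone, V., Shen, H., Seeger, M., Archambeau, C., and Jenatton, R. (2019). Learning search spaces for Bayesian optimization: Another view of hyperparameter transfer learning. *NeurIPS*.
- Ram, P. (2022). On the optimality gap of warm-started hyperparameter optimization. *AutoML Conference*.
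- Ruszinkó, M. (1994). On the upper bound of the size of the $r$-cover-free families. *J. Combin. Theory A*, 66.
- Stehlík, M. (2006). Minimal connected $\tau$-critical hypergraphs. *Graphs Combin.*, 22.
- Wegel, T., Di Gennaro, F., So, G., and Yang, F. (2026). Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.
- Wistuba, M., Schilling, N., and Schmidt-Thieme, L. (2015). Sequential model-free hyperparameter tuning. *ICDM*.
- Wistuba, M., Schilling, N., and Schmidt-Thieme, L. (2018). Scalable Gaussian process-based transfer surrogates for hyperparameter optimization. *Machine Learning*, 107.

## A Technical results for §3

### A.1 Proof of Lemma 3.1

Tuples in (2) may repeat HPs, so $\Delta_r$ is nondecreasing. Using one source for all tuples gives $\Delta_r\le\Delta_\infty$. If $c<\Delta_\infty$, choose for each $t$ an HP $\theta_t$ with $d_t(\theta_t)>c$. This tuple shows $\Delta_T>c$, so $\Delta_T=\Delta_\infty$. Finally, an average is at least a minimum, giving $\Delta_1\le\Delta_{\rm mix}$, and point masses give $\Delta_{\rm mix}\le\Delta_\infty$. ∎

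### A.2 Proof of Theorem 3.1

Let $\Phi$ attain $g_k$. If $r=k+1$, apply Proposition 4.1. Otherwise $k>\sqrt T$, and we apply Theorem 4.1(ii) to the cover from Theorem 4.2. This proves (a). Part (b) is Corollary 5.2 with $p=1$, since $g_k\le g_n$. ∎

### A.3 Proof of Theorem 3.2

The upper bound is Proposition 4.3 with $m=\lceil2/\delta\rceil$.

For the lower bound, split a largest $(r-1)$-cover-free family on $[T]$ according to whether its members contain $T$. If the larger part has at least two members, deleting $T$ from them leaves a cover-free family of the same size. If it has one member, use $N(T-1,r-1)\ge1$. In both cases $N(T-1,r-1)\ge N(T,r-1)/2$.

Apply Theorem 5.1 to a largest $(r-1)$-cover-free family on $[T-1]$, with $N=J$. Every target has $\Delta_r=0$, so $1-k^\star/N(T-1,r-1)\le\delta\le1/2$. ∎

## B Technical results for §4

### B.1 Proof of Proposition 4.1

Fix $t$, and let $\theta$ minimize $s_t$ over $\Phi$. Then $s_t(\theta)\le s_t(\theta^\star)+g(\Phi)$. Applying (1) at both HPs gives
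$$G(\Phi)\le g(\Phi)+2\epsilon+d_t(\theta^\star)+\max_{\theta\in\Phi}d_t(\theta).$$
For the first bound, choose $t$ by applying (2) to $\Phi\cup\{\theta^\star\}$. For the second, bound the maximum by a sum and average over $t\sim\alpha$. ∎

### B.2 Proof of Theorem 4.1

Let $S_c:=\{t:d_t(\theta^\star)\le c\}$. If $S_c\ne\emptyset$, then (1) gives $v(S_c)\le L(\theta^\star)+c+\epsilon$. Using (1) again, for any source $t$, HP $\theta$ and $g\ge0$,
$$s_t(\theta)\le v(S_c)+g\quad\Longrightarrow\quad L(\theta)-L(\theta^\star)\le g+2\epsilon+c+d_t(\theta). \tag{6}$$

(i) Suppose that $\Delta_r<\Delta_\infty$, and let $S=S_{\Delta_r}$, which is nonempty. Cover $S$ by at most $r-1$ sets as in Definition 4.1. To each set $H$ taken from $\mathcal H$, assign the HP $\phi_H$. To each remaining singleton $\{u\}$, assign an HP $\theta_u$ with $d_u(\theta_u)>\Delta_r$, which exists because $\Delta_r<\Delta_\infty$.

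Together with $\theta^\star$, these are at most $r$ HPs. By (2), some source $t$ has $d_t\le\Delta_r$ at all of them. Then $t\in S$, and $t$ is none of the sources $u$. So $t$ lies in a set $H$ of the cover taken from $\mathcal H$, and $s_t(\phi_H)\le v(H)\le v(S)$. Now (6) gives $G(\bar\Theta_{\mathcal H})\le2\epsilon+2\Delta_r$.

(ii) Put $g=g(\Phi)$ and $w=r-1$. For every nonempty $Z$ there is a set $X\subseteq\Phi\cup\bar\Theta_{\mathcal H}$ with $|X|\le w$ and
$$\min_{\theta\in X}s_t(\theta)\le v(Z)+g\qquad\text{for all }t\in Z. \tag{7}$$
Indeed, take a cover of $Z$ and discard singletons outside $Z$. Use $\phi_H$ for each set $H$ taken from $\mathcal H$. For each singleton $\{t\}$, use the minimizer of $s_t$ over $\Phi$, whose value is at most $v(\{t\})+g\le v(Z)+g$.

For the first bound, take $Z=S_{\Delta_r}$. Some $t$ has $d_t\le\Delta_r$ on $X\cup\{\theta^\star\}$. It lies in $Z$, so (7) and (6) give $G(X)\le g+2\epsilon+2\Delta_r$. This step uses only (7) and $|X|\le r-1$.

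For the second bound, fix $\alpha$ and $c>\Delta(\alpha)$. Let $a=1+\sqrt w$ and $Z=S_{ac}$. By Markov's inequality, $Z$ has $\alpha$-mass at least $1-1/a=\sqrt w/a$. By (7), there is one $\theta\in X$ for which the sources with $s_t(\theta)\le v(Z)+g$ have mass at least $1/(a\sqrt w)$. Since $\sum_t\alpha_td_t(\theta)<c$, one of them has $d_t(\theta)\le ac\sqrt w$. Then (6) gives
$$G(X)\le g+2\epsilon+ac+ac\sqrt w=g+2\epsilon+a^2c.$$
Finally $a^2=r+2\sqrt w\le r+2\sqrt r$, and we take the infimum over $c$ and $\alpha$. ∎

### B.3 Proof of Corollary 4.1

All our greedy procedures share the following property.

**Lemma B.1.** *Fix a nonempty $Z$, and consider the first moment at which $Z\cap U$ is not eligible. Every set $H$ chosen before that moment has $v(H)\le v(Z)$.*

*Proof.* When $H$ was chosen, $Z\cap U$ was eligible, so $v(H)\le v(Z\cap U)\le v(Z)$. ∎

This moment exists whenever the procedure stops.

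For quantile peeling, $(w+1)^2>2T$ implies $\sum_{j=1}^w(w+2-j)=w(w+3)/2\ge T$. So the procedure stops within $w$ steps. Suppose that the moment in Lemma B.1 comes after $j-1$ steps. Then $Z$ is covered by the $j-1$ chosen sets and at most $w+1-j$ singletons. Hence $\mathcal H$ is an ordered cover of width $w$. ∎

### B.4 Proof of Theorem 4.2

We need the following inequality, which is Lemma 2.2 of Hu and Zhang (2026) with uniform weights. We include their argument for completeness.

**Lemma B.2** (Hu and Zhang, 2026). *Let $F_1,\dots,F_W$ be subsets of a finite set $V$, possibly repeated or empty. Suppose that each $x\in V$ lies in exactly $\nu_x\ge1$ of them. Then $V$ is covered by $\kappa$ of these sets, where $\kappa^2\le W\sum_{x\in V}1/\nu_x$.*

*Proof.* For $X\subseteq V$, let $\kappa(X)$ be the least number of sets covering $X$, let $W(X)$ be the number of sets meeting $X$, and let $\sigma(X)=\sum_{x\in X}1/\nu_x$. We prove $\kappa(X)^2\le W(X)\sigma(X)$ by induction on $|X|$. The empty case is trivial.

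If deleting some point leaves $\kappa(X)$ unchanged, use the induction hypothesis and the monotonicity of $W$ and $\sigma$. If $X$ splits into two nonempty parts with no $F_j$ meeting both, then $\kappa$, $W$ and $\sigma$ are additive over the parts. The claim then follows by induction and Cauchy–Schwarz.

A theorem of Stehlík (2006), in the dual form of Huang and Liu (2026, Lemma 2.2), states that $|X|\ge2\kappa(X)-1$ when neither case occurs. Since $\sum_j\sigma(F_j\cap X)=|X|$, some $F_j$ satisfies $W(X)\sigma(F_j\cap X)\ge2\kappa(X)-1$. By induction,
$$W(X)\sigma(X\setminus F_j)\ge\kappa(X\setminus F_j)^2\ge(\kappa(X)-1)^2.$$
Adding the two inequalities finishes the proof. ∎

Call a step a *removal* if $|H|\ge M$, and a *reweighting* otherwise.

*Number of steps.* Removed sets are disjoint, so there are at most $T/M=\eta\sqrt T/2$ removals. Suppose that $n$ reweightings have occurred. Each satisfied the second condition in (5). Summing these conditions gives
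$$(1+\eta)T\ln\Big(1+\frac nM\Big)\le\sum_{i=0}^{n-1}\frac{(1+\eta)T}{M+i}\le\sum_{t\in[T]}\sum_{j=1}^{\nu_t-1}\frac1j,$$
where the $\nu_t$ are the current counters. We have $1/j\le\ln\frac{2j+1}{2j-1}$ and $\sum_t(\nu_t-1)\le nM$. By concavity, the right side is therefore at most
$$\sum_t\ln(2\nu_t-1)\le T\ln\Big(1+\frac{2nM}T\Big).$$
With $u=n/M$ and $M^2=4T/\eta^2$, we obtain
$$(1+u)^{1+\eta}\le1+\frac{8u}{\eta^2}\le\frac8{\eta^2}(1+u).$$
So $1+u\le(8/\eta^2)^{1/\eta}$. As $T/M\le M$, the total number of steps is at most $(1+u)M\le C_\eta\sqrt T$.

*Width.* Fix a nonempty $Z$, take the moment in Lemma B.1, and let $R=Z\cap U$. The set $Z\setminus R$ is covered by at most $\eta\sqrt T/2$ removed sets. Since $R$ is not eligible,
$$|R|<M\qquad\text{and}\qquad\sum_{t\in R}\frac1{\nu_t}<\frac{(1+\eta)T}{M+i}.$$
List the singletons of $R$ together with the sets $H\cap R$ from the $i$ reweightings so far. This list has fewer than $M+i$ entries, and each $t\in R$ lies in exactly $\nu_t$ of them. By Lemma B.2, fewer than $\sqrt{(1+\eta)T}\le(1+\eta/2)\sqrt T$ entries cover $R$.

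Thus $Z$ is covered by fewer than $(1+\eta)\sqrt T$ singletons and previously chosen sets, that is, by at most $\lceil(1+\eta)\sqrt T\rceil-1$. By Lemma B.1, each of these chosen sets has $v(H)\le v(Z)$. ∎

### B.5 Proof of Proposition 4.2

The chosen sets are disjoint and have size at least $T/k$, so there are at most $k$ of them. Fix $c>\Delta(\alpha)$. The set $Z=S_{4c}$ has mass at least $3/4$. At the moment in Lemma B.1, $Z\cap U$ has fewer than $T/k$ elements, and hence mass at most $1/4$. So some earlier set $H$ has mass at least $1/(2k)$, and it has $v(H)\le v(Z)$. Some $t\in H$ then has $d_t(\phi_H)\le2kc$, and (6) bounds the gap by $2\epsilon+(2k+4)c$. Let $c\downarrow\Delta(\alpha)$. ∎

### B.6 Proof of Proposition 4.3

Write $N=N(T,r-1)$. For $y\in\{1/m,2/m,\dots,1\}$, let $\mathcal Z_y$ be the family of nonempty sets $Z$ with $v(Z)\le y$. We skip the levels at which it is empty. Say that a list of sets *captures* $Z$ if at most $r-1$ of its entries cover $Z$.

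We use a leave-one-out argument in the style of Clarkson (1995). Take any distribution $\mu$ on $\mathcal Z_y$, and draw $mN+1$ sets independently. Call a draw *exposed* if the other draws do not capture it. Since $r\ge2$, the exposed draws are distinct sets and form an $(r-1)$-cover-free family. So there are at most $N$ of them. By symmetry, the last draw is exposed with probability less than $1/m$.

Hence, for every $\mu$, some list of $mN$ members of $\mathcal Z_y$ captures $Z\sim\mu$ with probability at least $1-1/m$. By the minimax theorem for finite games, there is a random such list that captures each fixed $Z\in\mathcal Z_y$ with probability at least $1-1/m$. Draw one list for each level, and include $\phi_H$ for every entry $H$. This gives at most $m^2N$ HPs.

Given a target, let $Z=S_{\Delta_r}$, and let $y$ be the least level with $y\ge v(Z)$. If the list at level $y$ captures $Z$, then at most $r-1$ of our HPs satisfy (7) with $g=1/m$. As shown in §B.2, the gap is then at most $1/m+2\epsilon+2\Delta_r$. The other case has probability at most $1/m$ and gap at most $1$. ∎

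## C Technical details for §5

### C.1 Proof of Theorem 5.1

Choose distinct vertices $z_1,\dots,z_J$ of $[0,1]^h$. Let $\psi_j(\theta)=\max\{0,1-2\|\theta-z_j\|_2\}$. The balls $B_j=\{\theta:\psi_j(\theta)>0\}$ are disjoint.

The model with HP $\theta$ predicts $f_\theta(x)=\sum_j\psi_j(\theta)x_j$ on input $x\in\{0,1\}^J$, so the HP selects and scales one feature. We use the absolute loss, for which $\beta=1$ in the $\ell_1$ metric on label–prediction pairs. Each task is a point mass at an input $x$ with label $1$. Its loss $1-f_\theta(x)$ lies in $[0,1]$ and is $2$-Lipschitz in $\theta$.

Source $t$ has $x_j=\mathbb 1[t\in Z_j]$, and target $i$ has $x_j=\mathbb 1[j=i]$. Each $P_\theta$ is a point mass at $(1,f_\theta(x))$. For target $i$, it follows that
$$d_t(\theta)=\psi_i(\theta)\,\mathbb 1[t\notin Z_i]+\sum_{j\ne i}\psi_j(\theta)\,\mathbb 1[t\in Z_j]. \tag{8}$$

(i) Target $i$ has minimum loss $0$. Outside $B_i$, its loss is $1$ and its evaluation is the point mass at $(1,0)$. Fix the random seed of the scheme. For each of the $2^b$ meta-feature values, run the scheme while answering every evaluation with this point mass. These runs enter at most $2^bk$ balls in total. If none enters $B_i$, then the true run on target $i$ coincides with one of them and has gap $1$. Average over $i$ and the seed.

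(ii) Take any $r$ HPs. If none lies in $B_i$, then (8) vanishes at all of them for source $T$, which belongs to no $Z_j$. Otherwise they meet at most $r-1$ other balls $B_j$. Choose $t\in Z_i$ outside the corresponding sets $Z_j$. Then (8) again vanishes at all $r$ HPs.

(iii) Let $\alpha$ be uniform on $Z_i$. By (8), $\sum_t\alpha_td_t(\theta)=\sum_{j\ne i}\psi_j(\theta)|Z_i\cap Z_j|/|Z_i|\le p/|Z_i|$.

(iv) A source in $Z_j$ has loss $0$ at $z_j$, and a source in no set has constant loss. So the vertices of the $n$ covering sets contain an optimum of every source. ∎

Corollary 5.1 follows from (i) and (ii) with $r=1$ and $N=2^{b+2}k$, since a nonempty set is not contained in an empty union.

### C.2 Proof of Corollary 5.2

Choose $A\subseteq\mathbb F_q$ with $|A|=n$, and identify $A\times\mathbb F_q$ with a subset of $[T-1]$. Let $Z_1,\dots,Z_N$ be the graphs over $A$ of the $N=q^{p+1}$ polynomials of degree at most $p$. Append the $n$ columns $\{a\}\times\mathbb F_q$ for $a\in A$, so that $J=N+n$.

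Each graph has $n$ points and meets every other set in at most $p$ points. For $r=\lceil n/p\rceil$ we have $(r-1)p<n$, so no $r-1$ other sets cover a graph. The columns cover the union of all the sets. The claim follows from the four parts of Theorem 5.1. ∎

### C.3 Proof of Corollary 5.3

Let $q$ be the largest prime with $6(q^2+1)\le T$. For large $T$ we have $q\ge\sqrt T/3$ and $q>p$. Use the construction of §C.2 with $n=q$. It has $q^{p+1}$ targets and $q^2+1$ source types: one for each point of $\mathbb F_q^2$, and one with constant loss. Spread mass $1/2$ uniformly over these targets, and mass $1/2$ uniformly over the source types.

A given source type is missing from the $T$ sampled sources with probability at most $e^{-3}$. Condition on the sampled target being target $i$. By Markov's inequality and a union bound, with probability at least $1-3e^{-3}$ the sample contains the constant type and at least $q/2$ of the types in $Z_i$. On this event, repeat the proofs of Theorem 5.1(ii) and (iii) with one sampled source of each such type. They give $\Delta_r=0$ whenever $(r-1)p<q/2$, and $\Delta_{\rm mix}\le2p/q$. These imply the stated bounds.

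The sampled sources are independent of the target, so the proof of Theorem 5.1(i) applies conditionally on them. All the conclusions therefore hold together with probability at least
$$\frac12\Big(1-3e^{-3}-\frac{T^{p/2}}{q^{p+1}}\Big),$$
which exceeds $2/5$ for large $T$. ∎
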